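# Unique and Stable Implementation of Honest Multi-Agent Sequential Decision-Making with Dynamic Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon resource allocation among risk-neutral agents who choose when to leave. Their private preferences are one-dimensional and follow smooth Markov dynamics with independent shocks. Known implementability conditions for this model make honesty one equilibrium among possibly many. This letter determines when payments can make honesty *stable*: every $\delta$-equilibrium has mean-square dishonesty $O(\delta)$, so every exact equilibrium is honest almost surely. For threshold stopping rules, and allocation rules of bounded variation with negligible ties, a quadratic form of integral monotonicity is necessary and sufficient when past messages are public. It remains sufficient when agents observe less, for instance only their own allocations. The mechanism stays direct and expected payoffs are unchanged. The payments are bounded, use one period of memory, and are continuous when the allocation rule is. An example shows that continuous payments cannot dispense with this memory.

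## I. Introduction

A central planner (CP) who allocates resources over time must elicit from each agent both his current preference and his decision to stay or leave. Zhang and Zhu [1] model this problem with learning-by-doing and a shrinking population. Their main theorem characterizes honest implementability in perfect Bayesian Nash equilibrium (PBNE-HI) by envelope formulas for the payments.

As printed, the sufficiency half of that theorem needs a monotonicity condition. With one period and utility $xa$, the formulas define payments for the rule $\sigma(y)=1-y$, yet no payments make a strictly decreasing rule truthful. The missing condition is the integral monotonicity of Pavan, Segal and Toikka [2]. Related conditions for mechanisms with stopping appear in [3]–[5]. All these results concern the existence of an honest equilibrium, and they do not exclude dishonest ones.

This letter gives a necessary and sufficient condition for a stronger conclusion: every equilibrium is honest, and the dishonesty of every approximate equilibrium is at most proportional to its error (Theorem 1). The theorem assumes smooth primitives, threshold stopping, and mild regularity of the allocation rule. Necessity is proved for public past messages. Sufficiency holds for all the information structures defined below, including that of [1].

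Several earlier works remove unwanted equilibria. Augmented mechanisms do so with extra messages and side payments [6], [7]. Ollár and Penta [8] design transfers that weaken strategic externalities in static direct mechanisms. Penta [9] gives sufficient conditions in dynamic environments, based on strict ex post incentive compatibility. These last two papers assume less about beliefs than we do. Csóka [10] guarantees each truthful agent his expected payoff when the dynamic allocation rule is efficient. We require neither efficiency nor ex post incentive compatibility.

Closest to our method is Whitmeyer [11]. He makes truth-telling the unique equilibrium of a one-shot direct mechanism by adding payments that sum to zero and have mean zero against truthful opponents. We use the same device. His last step is that every false report is strictly worse than the truth once the opponents' report distributions are nearly truthful. On an interval of preferences, small lies cost almost nothing, so there is no uniform margin. Over several periods, a lie also distorts later reports, and opponents can retaliate. Lemma 2 and Theorem 1 overcome these obstacles. We also borrow the agent-by-agent splitting of transfers from [10] and the idea of reporting independent shocks from Eső and Szentes [12].

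We now describe the model. The periods are $t\in\mathbb T=\{0,\dots,T\}$. The agents present at $t$ form the set $I_t$, with $I_0=\{1,\dots,n\}$.

**Take-it-or-leave-it.** Agent $i\in I_t$ privately observes his preference $x_{i,t}\in X_{i,t}=[\underline x_{i,t},\bar x_{i,t}]$. The agents simultaneously send messages $m_{i,t}=(y_{i,t},\zeta_{i,t})$. Here $y_{i,t}\in X_{i,t}$ is a report and $\zeta_{i,t}\in\{S,\bar S\}$ is the decision to stop or continue. Only $S$ is available at $T$.

Agent $i$ receives $a_{i,t}=\sigma_{i,t}(\mathbf y_t)$ in a compact Euclidean set, where the Borel rule $\sigma$ is specified for each population. His period payoff is $u_{i,t}(x_{i,t},a_{i,t})+p_{i,t}$. He maximizes the expected sum of these payoffs up to and including the period in which he stops.

The payment $p_{i,t}$ is a bounded Borel function of $(\mathbf m_0,\dots,\mathbf m_t)$. It corresponds to $\rho$ in [1] when the agent continues and to $\gamma+\beta$ when he stops. It is *memoryless* if it depends only on $\mathbf m_t$. It has *one-period memory* if it depends only on $\mathbf m_t$ and the *state* $z_t=\mathbf m_{t-1}$. The state $z_0$ is empty.

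**Learning-by-doing.** Preferences evolve as
$$x_{i,t}=\kappa_{i,t}(x_{i,t-1},a_{i,t-1},\omega_{i,t}).$$
The shocks $\omega_{i,t}$ are independent and uniform on $(0,1)$. The map $\kappa_{i,t}$ is the quantile function of a distribution $F_{i,t}(\cdot\,|\,x,a)$ with density $f_{i,t}$. At $t=0$ the conditioning arguments are absent.

**Information structure.** At the start of each period, before the shocks are drawn, each agent receives a signal in a standard Borel space. The signal profile is drawn from an arbitrary kernel given past messages and signals, and each agent's signal includes his last allocation. In [1] the signal is that allocation alone. Information is *public* if every signal equals $z_t$. Observed payments and correlation devices are further examples. Strategies may use the whole private history and private randomization.

**Conventions.** Continuity in messages means continuity in reports for fixed populations and stopping decisions. The letter $C$ denotes constants that depend only on the primitives and on the rules to be implemented. We drop the indices $i,t$ when they are clear.

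## II. Decision-Making Model

**Assumption 1.** The functions $u_{i,t}$, $\partial_xu_{i,t}$, $f_{i,t}(v|x,a)$ and $\partial_xF_{i,t}(v|x,a)$ exist and are Lipschitz in all their arguments, and $f_{i,t}>0$.

The densities are then bounded above and away from zero, and each $\kappa_{i,t}$ is Lipschitz.

**Assumption 2.** For each period, population and agent $j$ in that population:

1. the total variation of $y_j\mapsto\boldsymbol\sigma_t(y_j,\mathbf y_{-j})$ is bounded uniformly in $\mathbf y_{-j}$;
2. for each $y_j$, this map is continuous at $y_j$ for almost every $\mathbf y_{-j}$.

Lipschitz rules satisfy Assumption 2. So does the rule that gives a good to the highest report.

### A. Threshold Rule

The CP wants agent $i$ to stop when $x_{i,t}\le\epsilon_i(t)$. Each threshold is interior to $X_{i,t}$ or equals $\pm\infty$, and $\epsilon_i(T)=+\infty$. Let
$$D^S_{i,t}=\{x\in X_{i,t}:x\le\epsilon_i(t)\},\qquad D^{\bar S}_{i,t}=X_{i,t}\setminus D^S_{i,t}.$$
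The *honest message* is $m^*_{i,t}(x)=(x,\zeta)$, where $x\in D^\zeta_{i,t}$.

A state $z$ determines the population, the last reports and the last allocations. Let $\nu_{j,t}(\cdot|z)$ be the law of $m^*_{j,t}(x)$ when $x\sim F_{j,t}(\cdot|y_{j,t-1},a_{j,t-1})$. We write $\mathbb E^z_{-i}$ for integration of $\mathbf m_{-i}$ against the product of these laws. The *reported shock* of agent $j$ is
$$\theta_{j,t}=F_{j,t}(y_{j,t}\,|\,y_{j,t-1},a_{j,t-1}).$$
It is uniform under $\nu_{j,t}(\cdot|z)$.

### B. PBNE Honestly Implementable

Agent $i$'s *record* $H$ consists of his past messages and his signals. He takes the others' reports to be true and expects them to act honestly. His belief about past messages and signals depends only on $H$, and it is updated by Bayes' rule after each of his messages, honest or not. We fix such beliefs.

**Definition 1.** The mechanism is *PBNE-HI* if honest continuation is optimal for every agent at every record and every current preference.

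### C. Stable Honesty

We measure the dishonesty of a message $m=(y,\zeta)$ and of a strategy profile $\alpha$ by
$$r(x,m)=|x-y|+\operatorname{dist}(y,D^\zeta),\qquad 
\mathcal E(\alpha)=\mathbb E\sum_t\sum_{i\in I_t}r(x_{i,t},m_{i,t})^2,$$
where the distance to the empty set is $1$.

A *continuation game* starts at some period $t_0$ from an arbitrary commonly known history, with $x_{j,t_0-1}=y_{j,t_0-1}$ for all $j$. The whole game is the case $t_0=0$. A profile is a *$\delta$-equilibrium* if no agent can raise his ex-ante payoff by more than $\delta$.

**Definition 2.** The mechanism is *stably PBNE-HI* if it is PBNE-HI and there is $C_*$ such that
$$\mathcal E(\alpha)\le C_*\delta \tag{1}$$
for every $\delta\ge0$ and every $\delta$-equilibrium $\alpha$ of every continuation game.

At $\delta=0$, condition (1) says that every Bayesian Nash equilibrium, pure or mixed, is honest almost surely.

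Condition (1) also controls the population. A wrong stopping decision forces $r\ge\min\{1,|x-\epsilon_i(t)|\}$. Its probability is therefore at most $C\eta+\mathcal E/\eta^2$ for every $\eta\in(0,1]$, and hence is $O(\delta^{1/3})$.

## III. Characterizing the Honesty Elicitation

Fix $(\sigma,\epsilon)$. Starting from $T$ and writing $a_i=\sigma_{i,t}(\mathbf y)$, define the *characterizing functions* $\phi_{i,t}$ by
$$
\begin{aligned}
w_{i,t}(x;\mathbf m)&=u_{i,t}(x,a_i)+\mathbf 1_{\{\zeta_i=\bar S\}}\int\phi_{i,t+1}(v,\mathbf m)\,dF_{i,t+1}(v|x,a_i),\\
h_{i,t}(x,z)&=\mathbb E^z_{-i}\,\partial_xw_{i,t}\big(x;m^*(x),\mathbf m_{-i}\big),\\
\phi_{i,t}(x,z)&=\int_{\underline x_{i,t}}^xh_{i,t}(v,z)\,dv .
\end{aligned}\tag{2}
$$
The derivative $\partial_x$ acts on the first argument only. For $m=(y,\zeta)$, put
$$
\begin{aligned}
\ell_{i,t}(x,m,z)&=\phi(x,z)-\phi(y,z)-\mathbb E^z_{-i}\big[w(x;m,\mathbf m_{-i})-w(y;m,\mathbf m_{-i})\big],\\
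\Lambda_{i,t}(x,y,z)&=\ell_{i,t}(x,m^*(y),z).
\end{aligned}\tag{3}
$$
None of these functions involves payments.

The first proposition is the corrected form of [1, Theorem 1]. Its proof adapts [2].

**Proposition 1.** *Suppose Assumption 1 holds, and fix any information structure. Some payments make $(\sigma,\epsilon)$ PBNE-HI if and only if*
$$\mathbb E[\Lambda_{i,t}(x,y,z_t)\,|\,H]\ge0\quad\text{for all } i,t,x,y,H.$$
*In that case memoryless payments suffice. In every PBNE-HI mechanism:*

1. *the honest continuation value is $\mathbb E[\phi_{i,t}(x,z_t)|H]$ plus a term independent of $x$;*
2. *sending $m^*(y)$ once in place of $m^*(x)$ costs $\mathbb E[\Lambda_{i,t}(x,y,z_t)|H]$.*

*Proof.* See Appendix A. ∎

For $c\ge0$, consider the condition
$$\Lambda_{i,t}(x,y,z)\ge c\,(x-y)^2\quad\text{for all } i,t,x,y\text{ and all states } z \text{ in which } i \text{ is present}.\tag{M$_c$}$$
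Under public information, $(\mathrm M_0)$ characterizes PBNE-HI. It also makes small lies cheap on average, even near a threshold.

**Lemma 1.** *Suppose Assumption 1 and $(\mathrm M_0)$ hold. If a random $x$ has density at most $\bar f$ and a random $y$ satisfies $|x-y|\le\eta$, then $\mathbb E\,\Lambda(x,y,z)\le C\bar f\eta^2$ for every $z$.*

*Proof.* See Appendix B. ∎

An agent may gain from lying when the others' messages depart from the laws $\nu_{j,t}$. To measure the departure, fix $L>2\sup|\partial_xw|$ and define the *tests*
$$\mathcal F_{i,t}=\big\{\pm L^{-1}\partial_xw_{i,t}(v;m,\cdot)\ :\ v\in X_{i,t},\ m\text{ a message of } i\big\}.$$
These are functions of $\mathbf m_{-i}$, defined for all populations that contain $i$. For a law $\mu$ of $(z,\mathbf m_{-i})$, let
$$\langle\psi,\mu\rangle=\int\big(\psi(\mathbf m_{-i})-\mathbb E^z_{-i}\psi\big)\,d\mu,\qquad 
d(\mu)=\sup_{\psi\in\mathcal F_{i,t}}\langle\psi,\mu\rangle\in[0,1].$$
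We call $d(\mu)$ the *bias*. The next lemma provides bets through which an agent profits from any bias by a small change in his report.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. There are bounded Borel functions $b_{i,t}(\mathbf m,z)$, continuous if $\sigma$ is continuous, with the following properties.*

1. *$\sum_{i\in I_t}b_{i,t}=0$ identically.*
2. *$\mathbb E^z_{-i}\,b_{i,t}=0$ for every message of agent $i$.*
3. *Fix agent $i$'s last report and allocation, and let $m[\theta]=m^*(\kappa_{i,t}(y_{i,t-1},a_{i,t-1},\theta))$. For every law $\mu$ consistent with that report and allocation, there is a map $\vartheta:(0,1)\to[0,1]$ such that*
$$|\vartheta(\omega)-\omega|\le d(\mu),\qquad 
\int_0^1\!\!\int b_{i,t}\big(m[\vartheta(\omega)],\mathbf m_{-i},z\big)\,d\mu\,d\omega\ge\frac{d(\mu)^2}{12}.$$
*The map can be chosen universally measurably in $\mu$.*

*Proof.* See Appendix C. ∎

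Given $(\mathrm M_c)$ and a stake $K>0$, construct the payments
$$
\begin{aligned}
p_{i,t}&=\phi_{i,t}(y_i,z)-w_{i,t}(y_i;\mathbf m)-q_{i,t}(m_i,z)+K\,b_{i,t}(\mathbf m,z),\\
q_{i,t}(m,z)&=\max_{x}\big\{c\,r(x,m)^2-\ell_{i,t}(x,m,z)\big\}.
\end{aligned}\tag{4}
$$
The first two terms of $p_{i,t}$ have the form of the payments in [1, Eqs. (19)–(20)]. By $(\mathrm M_c)$, the fine $q$ vanishes on every message $m^*(y)$. It applies only when the stopping decision contradicts the report.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The following statements are equivalent.*

- *(a) Condition $(\mathrm M_c)$ holds for some $c>0$.*
- *(b) Some bounded payments, with arbitrary memory, make $(\sigma,\epsilon)$ stably PBNE-HI under public information.*
- *(c) A single bounded payment rule with one-period memory makes $(\sigma,\epsilon)$ stably PBNE-HI under every information structure, with a single constant $C_*$.*

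*Under (a), the payments (4) satisfy (c) for all large $K$. They are continuous if $\sigma$ is continuous.*

*If only $(\mathrm M_0)$ holds, the payments (4) with $c=0$ are PBNE-HI under every information structure. For large $K$, each agent's expected payoff in every Bayesian Nash equilibrium then lies between his honest payoff and that payoff plus $C/\sqrt K$.*

*Proof.* See Appendix D. ∎

The linear rate in (1) is the best possible. Under public information, Appendix D constructs, for any PBNE-HI payments and all small $\eta$, an $O(\eta)$-equilibrium whose dishonesty is of order $\eta$.

### A. Consequences for the CP's Problem

By Proposition 1, $(\sigma,\epsilon)$ determines each agent's initial value up to a constant. Adding constants to (4) at $t=0$ therefore reproduces the expected payoffs and payments of any PBNE-HI mechanism with the same $(\sigma,\epsilon)$. Under (a), stability costs the CP nothing in expectation and preserves the ex-ante participation constraints.

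In the linear case the condition is simple and does not involve the thresholds.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $u_{i,t}=xa$ with $a\in[0,1]$, the kernels do not depend on $a$, and $\partial_xF_{i,t}\le0$. Let $\bar\sigma_{i,t}(y,z)=\mathbb E^z_{-i}\sigma_{i,t}(y,\mathbf y_{-i})$.*

*For any thresholds, (a) holds if and only if the difference quotients of $\bar\sigma_{i,t}(\cdot,z)$ have a uniform positive lower bound. Every allocation rule that is PBNE-HI under public information is a uniform limit of rules that satisfy (a).*

*Proof.* See Appendix E. ∎

An honest equilibrium never requires memory, by Proposition 1. Uniqueness with continuous payments can require it.

**Proposition 2.** *There is an example with two agents, two periods and a smooth allocation rule that satisfies Assumptions 1 and 2 and (a), and that has the following property. Under public information, every PBNE-HI mechanism with continuous memoryless payments has a dishonest Bayesian Nash equilibrium.*

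*Proof.* See Appendix F. ∎

## IV. Conclusion

Under Assumptions 1 and 2 and public information, one function of the allocation and stopping rules decides two questions. Honesty can be made an equilibrium exactly when $\Lambda\ge0$. It can be made stable exactly when $\Lambda$ grows at least quadratically in the size of the lie. The payments that achieve stability also work under the private observations of [1].

The theorem does not characterize uniqueness without the error bound (1), and it does not claim necessity under coarser information. The stake $K$ may be large, so limited liability is not covered.

## Appendix

Integration by parts in (2) gives
$$\partial_xw_{i,t}(x;\mathbf m)=\partial_xu_{i,t}(x,a_i)-\mathbf 1_{\{\zeta_i=\bar S\}}\int h_{i,t+1}(v,\mathbf m)\,\partial_xF_{i,t+1}(v|x,a_i)\,dv.\tag{5}$$
By backward induction, $w$, $\partial_xw$, $h$ and $\phi$ are well defined, bounded and Borel.

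Fix the population and the stopping decisions. Then $h_{i,t+1}(v,\mathbf m)$ depends on $\mathbf m$ only through the densities $f_{j,t+1}(\cdot|y_j,a_j)$ with $j\ne i$. Assumption 1 therefore yields
$$|\partial_xw(x;\mathbf m)-\partial_xw(x';\mathbf m')|\le C\big(|x-x'|+|\mathbf y-\mathbf y'|+|\boldsymbol\sigma_t(\mathbf y)-\boldsymbol\sigma_t(\mathbf y')|\big),\tag{6}$$
and the same bound holds for $w$. We use three consequences.

- Under Assumption 2(1), the tests have uniformly bounded variation in each report.
- Under Assumption 2(2), dominated convergence shows that $\ell(x,(y,\zeta),z)$ is continuous in $(x,y)$.
- If $\sigma$ is continuous, so are $w$, $\phi$, $\ell$ and $q$, and each $\mathcal F_{i,t}$ is compact in the supremum norm.

### A. Proof of Proposition 1

Consider a PBNE-HI mechanism, and assume statement 1 at $t+1$. At $t=T$ no assumption is needed.

Let the agent send $m$ at $t$ and act honestly afterwards. The law of his next record does not depend on his preference $x$, and that record includes $a_{i,t}$. By iterated expectations, his payoff is
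$$\mathbb E\big[\mathbb E^{z_t}_{-i}w(x;m,\mathbf m_{-i})\,\big|\,H\big]+\pi(m,H),\tag{7}$$
where $\pi$ does not depend on $x$.

The honest value $V(x,H)$ is the maximum of (7) over $m$, attained at $m^*(x)$. As a maximum of uniformly Lipschitz functions, it is Lipschitz. At each interior point of differentiability, its derivative equals that of the maximizing function, which is $\mathbb E[h(x,z_t)|H]$. Integration gives statement 1.

Evaluating (7) at preference $y$ and message $m^*(y)$ determines $\pi(m^*(y),H)$. Substituting this value back gives statement 2, and hence necessity.

For sufficiency, take the memoryless payments
$$p_{i,t}=\int_{\underline x_{i,t}}^{y_i}\partial_xw\big(v;m^*(v),\mathbf m_{-i}\big)\,dv-w(y_i;\mathbf m)-P\,\mathbf 1_{\{m_i\ne m^*(y_i)\}},$$
with $P\ge\sup|\ell|$. By backward induction, the honest value is $\mathbb E[\phi(x,z_t)|H]$. Sending $m=(y,\zeta)$ once costs
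$$\mathbb E[\ell(x,m,z_t)|H]+P\,\mathbf 1_{\{m\ne m^*(y)\}}\ge0.$$
The same induction shows that honest continuation is optimal. ∎

### B. Proof of Lemma 1

Fix $z$, and let $C'$ be a Lipschitz constant of $\partial_xw$ in $x$. When $m=m^*(y)$, the expectation in (3) differs from $(x-y)h(y,z)$ by at most $C'(x-y)^2/2$. With $\hat h(x)=h(x,z)+C'x$, we obtain
$$0\le\Lambda(x,y,z)\le\Lambda(x,y,z)+\Lambda(y,x,z)\le(x-y)\big(\hat h(x)-\hat h(y)\big).$$
Thus $\hat h$ is nondecreasing, and it is bounded uniformly in $z$. Extend it to $\mathbb R$ by its endpoint values.

If $|x-y|\le\eta$, then $\Lambda(x,y,z)\le\eta\,[\hat h(x+\eta)-\hat h(x-\eta)]$. The integral of the right side over $x$ is at most $2\eta^2(\sup\hat h-\inf\hat h)$. ∎

### C. Proof of Lemma 2

**1) Form of the bets.** Fix $t$. Let $\psi$ be a function of $\mathbf m_{-i}$, and let $j\in I_t\setminus\{i\}$. Define
$$\Delta^i_j\psi=\mathbb E^z_{>j}\psi-\mathbb E^z_{\ge j}\psi .$$
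The two operators integrate the messages of the agents $k\in I_t\setminus\{i\}$ with $k>j$ and $k\ge j$, respectively, against $\nu_{k,t}(\cdot|z)$. Then
$$\sum_{j\ne i}\Delta^i_j\psi=\psi-\mathbb E^z_{-i}\psi,\qquad\int\Delta^i_j\psi\;d\nu_{j,t}(m_j|z)=0.\tag{8}$$

Below we choose maps $\Psi_i$ from $[0,1]$ to the closed convex hull of $\mathcal F_{i,t}$, with $\int_0^1\Psi_i(\theta)\,d\theta=0$. The reported shock selects the test on which the agent bets:
$$b_{i,t}=\sum_{j\in I_t\setminus\{i\}}\big(\Delta^i_j\Psi_i(\theta_i)-\Delta^j_i\Psi_j(\theta_j)\big).$$
These functions are bounded and satisfy property 1.

For property 2, integrate the $j$-th summand over $m_j$. Its first term has mean zero by (8). Its second term depends on $m_j$ only through the uniform variable $\theta_j$, and $\Psi_j$ has mean zero.

Now fix $\mu$ and write $d=d(\mu)$. By (8), the expected bet from the message $m[\theta]$ is
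$$\langle\Psi_i(\theta),\mu\rangle-\Pi(\theta),\qquad 
\Pi(\theta)=\int\sum_{j\ne i}\Delta^j_i\Psi_j(\theta_j)\Big|_{m_i=m[\theta]}\,d\mu .$$
For uniform $\theta$, the message $m[\theta]$ has law $\nu_{i,t}(\cdot|z)$. Hence $\int_0^1\Pi=0$, again by (8).

As $\theta$ increases, the report increases and the stopping decision changes at most once. The tests have uniformly bounded variation in that report, and averaging preserves the bound. So $\Pi$ has variation at most some $C_1\ge1$, independently of $\mu$ and of the maps $\Psi_j$.

If $d=0$, take $\vartheta(\omega)=\omega$. Otherwise we take
$$\vartheta(\omega)=\frac{\lfloor N\omega\rfloor+\xi}{N}$$
for an integer $N$ and some $\xi\in[0,1)$. The points $\omega$ and $\vartheta(\omega)$ lie in the same cell of length $1/N$. Summing the oscillations of $\Pi$ over the cells gives
$$\Big|\int_0^1\Pi(\vartheta(\omega))\,d\omega\Big|\le C_1/N.\tag{9}$$

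**2) Continuous allocation rules.** For $k\ge1$, choose a finite $(4^{-k}/8)$-net in $\mathcal F_{i,t}$. Let $\chi_k$ be a piecewise linear path on $[0,1/2]$ that starts at $0$, visits every element of the net, and returns to $0$. Extend it by $\chi_k(\theta+\tfrac12)=-\chi_k(\theta)$. The extension is Lipschitz, has period $1$ and mean zero, and takes values in the convex hull of $\mathcal F_{i,t}$. Set
$$\Psi_i(\theta)=\sum_{k\ge1}4^{-k}\chi_k(N_k\theta).$$
The integers $N_k$ are chosen recursively so that
$$N_k\ge12\cdot16^k(2L_k+C_1),$$
where $L_k$ is a Lipschitz constant of the sum of the terms before the $k$-th. The series converges uniformly, so the bets are continuous.

Choose $k$ with $4^{-k}<d\le4^{1-k}$. Some element $\psi$ of the $k$-th net satisfies $\langle\psi,\mu\rangle\ge d-4^{-k}/4\ge3d/4$. Take $N=N_k$ and $\xi$ with $\chi_k(\xi)=\psi$. Then $|\vartheta(\omega)-\omega|\le1/N_k<d$. The terms of the series contribute to the expected bet as follows.

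- The $k$-th term contributes at least $4^{-k}\cdot3d/4$.
- The later terms contribute at least $-\sum_{l>k}4^{-l}d=-4^{-k}d/3$.
- The earlier terms have mean zero at $\omega$, so at $\vartheta(\omega)$ they contribute at least $-2L_k/N_k$.

By (9) and $16^{-k}\le4^{-k}d$, the expected bet is at least
$$4^{-k}d\Big(\frac34-\frac13-\frac1{12}\Big)=\frac{4^{-k}d}{3}\ge\frac{d^2}{12}.$$
Taking the first suitable element of the net makes the choice Borel in $\mu$.

**3) General allocation rules.** Here a null set of reports plays the role of the extra messages in [6]. The tests are indexed by a finite union of rectangles. We may therefore list them as $\psi_\lambda$, $\lambda\in[0,1/4]$, with $\psi_\lambda(\mathbf m_{-i})$ jointly Borel.

Put $\Psi_i(\theta)=\psi_\lambda$ if the binary digits of $\theta$ have limiting frequency of ones $\lambda\in[0,1/4]$, and put $\Psi_i(\theta)=0$ otherwise. Dyadic numbers are given their terminating expansions. By the strong law of large numbers, $\Psi_i=0$ almost everywhere.

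Choose $\lambda$ with $\langle\psi_\lambda,\mu\rangle\ge3d/4$. Let $\xi$ have $l$-th binary digit $\lfloor l\lambda\rfloor-\lfloor(l-1)\lambda\rfloor$, and let $N\ge4C_1/d$ be a power of two. Then $\Psi_i(\vartheta(\omega))=\psi_\lambda$ for all $\omega$, and $1/N\le d$. By (9), the expected bet is at least $d/2\ge d^2/12$.

For measurability we use [13, Propositions 7.47 and 7.50]. The supremum of a bounded Borel function over one variable is universally measurable and has universally measurable $\eta$-maximizers for every $\eta>0$. Apply this with $\eta=4^{-k}/4$ on each set $\{4^{-k}<d\le4^{1-k}\}$. ∎

### D. Proof of Theorem 1

Clearly (c) implies (b). Steps 1–4 prove that (a) implies (c), together with the claims for $c=0$. Step 5 proves that (b) implies (a).

Assume $(\mathrm M_c)$ with $c\ge0$, and use the payments (4). They are bounded and have one-period memory. By (6) and Lemma 2, they are continuous when $\sigma$ is. Fix an information structure and a continuation game starting at $t_0$. Write $r_{i,t}=r(x_{i,t},m_{i,t})$, with $r_{i,t_0-1}=0$. Quantities attached to an absent agent are zero. No constant below depends on $K$, the information structure, the starting history or the strategies.

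**1) A payoff identity.** Let
$$g_{i,t}=\phi(y_i,z)-\phi(x_i,z)+w(x_i;\mathbf m)-w(y_i;\mathbf m)-q(m_i,z).$$
The period payoff equals
$$\phi_{i,t}(x_i,z)+g_{i,t}+Kb_{i,t}-\big[w(x_i;\mathbf m)-u(x_i,a_i)\big].$$
By (2), the bracket is the conditional expectation of $\phi_{i,t+1}(x_{i,t+1},z_{t+1})$. The sum over periods telescopes. Under any profile, agent $i$'s payoff is therefore
$$\mathbb E\,\phi_{i,t_0}(x_{i,t_0},z_{t_0})+\mathbb E\sum_{t\ge t_0}(g_{i,t}+Kb_{i,t}).\tag{10}$$
The first term does not depend on the profile.

Suppose the others are honest. Given the full history, $b_{i,t}$ has mean zero and $g_{i,t}$ has mean $-(\ell+q)$. By (4), $\ell+q\ge cr^2\ge0$, and $\ell+q=0$ at the honest message. Identity (10) also holds conditionally from any history and current preference. Hence the mechanism is PBNE-HI, and the honest payoff is the first term of (10).

**2) The gain from lying.** Fix any profile. Let $\mathcal G_{i,t}$ be agent $i$'s information, including his random seed, just before he observes $x_{i,t}$. Let $\mu_{i,t}$ be the conditional law of $(z_t,\mathbf m_{-i,t})$ given $\mathcal G_{i,t}$, and put $d_{i,t}=d(\mu_{i,t})$.

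The shock $\omega_{i,t}$ is independent of $(\mathcal G_{i,t},z_t,\mathbf m_{-i,t})$. Conditioning on it as well fixes $x_{i,t}$ and $m_{i,t}$ and leaves $\mu_{i,t}$ unchanged. By (3),
$$g+\ell+q=\int_{y_i}^{x_i}\big(\partial_xw(v;\mathbf m)-\mathbb E^z_{-i}\partial_xw(v;m_i,\cdot)\big)\,dv .$$
The definition of the bias then gives
$$\big|\mathbb E[g_{i,t}+\ell_{i,t}+q_{i,t}]\big|\le L\,\mathbb E\big[|x_{i,t}-y_{i,t}|\,d_{i,t}\big].\tag{11}$$

**3) A deviation that withstands retaliation.** Let $\alpha$ be a $\delta$-equilibrium, and fix $i$ and $t\ge t_0$. Agent $i$ deviates as follows. He follows $\alpha_i$ before $t$. At each $s\ge t$, he recovers his true shock $\omega_{i,s}$ and sends $m[\vartheta(\omega_{i,s})]$, where $\vartheta$ is the map of Lemma 2 for his conditional law of $(z_s,\mathbf m_{-i,s})$.

That law is computed under the deviation. It depends only on his behavior before $s$, so the definition is recursive. Universally measurable choices can be replaced by Borel choices that agree with them almost surely.

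Primes will refer to the deviating profile. Both profiles agree before $t$, so $\mathbb E'(d'_{i,t})^2=\mathbb E\,d_{i,t}^2$. We make no assumption on the later biases $d'_{i,s}$.

Since $\kappa$ is Lipschitz, for each $s\ge t$ at which the agent is present,
$$|x_{i,s}-y_{i,s}|\le\eta_s:=C\big(|x_{i,s-1}-y_{i,s-1}|+d'_{i,s}\big).$$
Iterating over the finite horizon gives
$$\sum_{s\ge t}\eta_s^2\le C\Big(r_{i,t-1}^2+\sum_{s\ge t}(d'_{i,s})^2\Big).$$

His messages from $t$ onward have the form $m^*(y)$, so $q=0$ and $\ell=\Lambda$. Given $(\mathcal G_{i,s},z_s)$, the number $\eta_s$ is fixed and $x_{i,s}$ has bounded density. Lemma 1 and (11) yield
$$\mathbb E'g_{i,s}\ge-C\,\mathbb E'\big[\eta_s^2+(d'_{i,s})^2\big].$$
Lemma 2 yields $\mathbb E'b_{i,s}\ge\mathbb E'(d'_{i,s})^2/12$. Hence, for a constant $C_2$ and all $K\ge24C_2$,
$$
\begin{aligned}
\mathbb E'\sum_{s\ge t}(g_{i,s}+Kb_{i,s})
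&\ge\Big(\frac K{12}-C_2\Big)\mathbb E'\sum_{s\ge t}(d'_{i,s})^2-C_2\,\mathbb E\,r_{i,t-1}^2\\
&\ge\frac K{24}\,\mathbb E\,d_{i,t}^2-C_2\,\mathbb E\,r_{i,t-1}^2 .
\end{aligned}
$$
The terms of (10) before $t$ are the same under both profiles. Since the deviation gains at most $\delta$,
$$\mathbb E\sum_{s\ge t}(g_{i,s}+Kb_{i,s})+\delta\ge\frac K{24}\,\mathbb E\,d_{i,t}^2-C_2\,\mathbb E\,r_{i,t-1}^2.\tag{12}$$

**4) Summing over agents.** Write $\mathcal E=\mathcal E(\alpha)$ and $\mathcal B=\mathbb E\sum_{i,t}d_{i,t}^2$. By (11), the bound $\ell+q\ge cr^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\sum_{s\ge t}g_{i,s}\le-c\,\mathbb E\sum_i\sum_{s\ge t}r_{i,s}^2+L\sqrt{\mathcal E\mathcal B}.\tag{13}$$
When we sum (12) over $i$, the bets cancel. Summing also over $t$ and using (13), we get
$$\frac K{24}\mathcal B\le(T+1)\big(n\delta+L\sqrt{\mathcal E\mathcal B}\big)+C_2\mathcal E .$$
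Since $\sqrt{\mathcal E\mathcal B}\le(\mathcal E+\mathcal B)/2$, it follows for large $K$ that
$$\mathcal B\le\frac{C(\delta+\mathcal E)}K,\qquad\sqrt{\mathcal E\mathcal B}\le\frac{C(\delta+\mathcal E)}{\sqrt K}.\tag{14}$$

At $t=t_0$ the right side of (12) is nonnegative. Summing over $i$ and applying (13) and (14) gives
$$c\,\mathcal E\le n\delta+\frac{C(\delta+\mathcal E)}{\sqrt K}.$$
If $c>0$ and $C/\sqrt K\le c/2$, then (1) holds with $C_*=1+2n/c$. This proves (c).

Now let $c=0$ and $\delta=0$. By (10) and (12) at $t_0$, each agent's excess over his honest payoff is nonnegative. By (13) and (14), these excesses sum to at most $C\mathcal E/\sqrt K$. Since $\mathcal E$ is bounded, the last claim of the theorem follows.

**5) Necessity.** Assume (b). By Proposition 1, $(\mathrm M_0)$ holds. Statement 2 of that proposition also telescopes: against honest opponents, a strategy that uses only messages of the form $m^*(y)$ loses exactly $\mathbb E\sum_s\Lambda_{i,s}$.

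Fix a continuation game starting at $t$ in state $z$, and an agent $i$ who is present. Write $\kappa$ for his period-$t$ quantile function. Take distinct interior points $x=\kappa(\omega_x)$ and $y=\kappa(\omega_y)$ with $y\ne\epsilon_i(t)$. Let $e=\omega_y-\omega_x$. Choose a closed interval $J$ around $\omega_x$ so short that $J$ and $J+e$ are disjoint subsets of $(0,1)$. For $\eta\in(0,1/2)$, we build a rare lie that the other agents cannot detect.

*Period $t$.* If $\omega_{i,t}\in J$, the agent *jumps* with probability $\eta$ and sets $v=\omega_{i,t}+e$. In all other cases he sets $v=\omega_{i,t}$. The density of $v$ is $1-\eta$ on $J$, $1+\eta$ on $J+e$, and $1$ elsewhere. Its distribution function $Q$ is strictly increasing, and $|Q(v)-v|\le\eta$. He sends $m[Q(v)]$, whose reported shock is uniform.

*Period $t+1$, if he is present.* Given $v$, the probability that he jumped is $\pi=\eta/(1+\eta)$ on $J+e$ and $\pi=0$ elsewhere. Given $v$ and the others' shocks and seeds, $x_{i,t+1}$ has the continuous distribution function
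$$G=(1-\pi)F_{i,t+1}(\cdot\,|\,\kappa(v),a_{i,t})+\pi F_{i,t+1}(\cdot\,|\,\kappa(v-e),a_{i,t}).$$
He sends $m[G(x_{i,t+1})]$, whose reported shock is conditionally uniform. The function $G$ is uniformly within $C\eta$ of $F_{i,t+1}(\cdot|y_{i,t},a_{i,t})$. Since the density is bounded below, $|x_{i,t+1}-y_{i,t+1}|\le C\eta$.

*Later periods.* He sends $m[\omega_{i,s}]$. The Lipschitz property of the quantile functions gives $|x_{i,s}-y_{i,s}|\le C\eta$.

Whatever the others do, each of his reported shocks is uniform given his earlier reported shocks and the others' shocks and seeds. The same is true under honesty. The others' payoffs depend on him only through his messages, so honesty remains a best reply for each of them.

Let the others be honest. The profile is then a $\delta$-equilibrium, where $\delta$ is agent $i$'s loss. Apply Lemma 1 to period $t$ without a jump and to all later periods. This gives
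$$\delta=\eta\int_J\Lambda\big(\kappa(\omega),\kappa(Q(\omega+e)),z\big)\,d\omega+O(\eta^2).$$
The jumps alone give
$$\mathcal E\ge\eta\int_J\big(\kappa(\omega)-\kappa(Q(\omega+e))\big)^2\,d\omega .$$
So far we have used only PBNE-HI, so these two estimates also show that the rate in (1) cannot be improved.

Insert them in (1), divide by $\eta|J|$, let $\eta\to0$, and then shrink $J$ to $\omega_x$. Since $\Lambda(\cdot,\cdot,z)$ is continuous at $(x,y)$, we obtain
$$(x-y)^2\le C_*\Lambda(x,y,z).$$
The inequality extends to the endpoints by continuity, and to $y=\epsilon_i(t)$ by continuity from the left. Thus (a) holds with $c=1/C_*$. ∎

### E. Proof of Corollary 1

By (5) and backward induction, $h_{i,t}\ge0$. The kernels do not depend on allocations, so $h_{i,t+1}(v,\mathbf m)$ does not depend on $y_i$. Hence
$$\mathbb E^z_{-i}\partial_xw(v;(y,\zeta),\cdot)=\bar\sigma(y,z)+\mathbf 1_{\{\zeta=\bar S\}}R(v,z)$$
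for some $R\ge0$. It follows that
$$\Lambda(x,y,z)=\int_y^x\big(\bar\sigma(v,z)-\bar\sigma(y,z)\big)\,dv+\int_y^x\big(\mathbf 1_{\{v>\epsilon_i(t)\}}-\mathbf 1_{\{y>\epsilon_i(t)\}}\big)R(v,z)\,dv .$$
The second integral is nonnegative. So difference quotients of at least $2c$ imply $(\mathrm M_c)$.

Conversely, for $x$ and $y$ on the same side of the threshold,
$$\Lambda(x,y,z)+\Lambda(y,x,z)=(x-y)\big(\bar\sigma(x,z)-\bar\sigma(y,z)\big).$$
Thus $(\mathrm M_c)$ gives difference quotients of at least $2c$ on each side. The function $\bar\sigma(\cdot,z)$ is continuous by Assumption 2, so the bound holds on the whole interval.

With $c=0$, this shows that PBNE-HI under public information makes $\bar\sigma(\cdot,z)$ nondecreasing. The rules
$$(1-\eta)\sigma_{i,t}+\eta\,\frac{y_i-\underline x_{i,t}}{n(\bar x_{i,t}-\underline x_{i,t})}$$
then satisfy (a) for every $\eta\in(0,1)$, and they converge uniformly to $\sigma$ as $\eta\to0$. ∎

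### F. Proof of Proposition 2

Let $n=2$, $T=1$, $X_{i,t}=[0,1]$, $u_{i,t}=xa$ and $\epsilon_i(0)=-\infty$. Initial preferences are uniform, and
$$f_{i,1}(v|x)=\frac{e^{xv}}{\int_0^1e^{xv'}\,dv'}\ge\frac1{e-1}>\frac12 .$$
These densities have a monotone likelihood ratio, so $\partial_xF_{i,1}\le0$.

The allocation is $y_i$ in period $0$, and also in period $1$ if agent $i$ is alone. If both agents are present in period $1$, it is
$$\sigma_{i,1}=\tfrac14+y_i\,k(y_j),\qquad k(v)=v(1-v)-\tfrac1{20}.$$
We have $\int k(v)f_{j,1}(v|x)\,dv\ge\frac1{12}-\frac1{20}>0$, so Corollary 1 gives (a).

Take continuous memoryless PBNE-HI payments. Let $p_i(y,v)$ be agent $i$'s period-$1$ payment when he reports $y$ and the other agent reports $v$. Proposition 1, applied at each previous report $x$ of the other agent, gives
$$\int_0^1\Big(p_i(y,v)-p_i(0,v)+\tfrac12y^2k(v)\Big)e^{xv}\,dv=0\quad\text{for all }x,y\in[0,1].$$
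Differentiating repeatedly at $x=0$ shows that all moments of the bracket vanish. The bracket is continuous, so it is zero. Preference $x$ with report $y$ therefore earns
$$\tfrac14x+p_i(0,v)+k(v)\big(xy-\tfrac12y^2\big).$$
If $v\in\{0,1\}$, then $k(v)=-1/20$ and the report $y=\mathbf 1_{\{x<1/2\}}$ is optimal. Hence these reports are mutual best replies under any beliefs.

Fix this behavior when both agents stay, and honest behavior for a lone agent. The remaining period-$0$ game has independent types, compact metric type and action spaces, and continuous payoffs. Such a game has a Bayesian Nash equilibrium in mixed strategies [14, Theorem 1]. Together with the fixed continuation, it is an equilibrium of the whole game. In it, either some agent wrongly stops in period $0$ with positive probability, or both agents lie almost surely in period $1$. ∎
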